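# Time-Bounded Model Checking of One Observable of a Fixed Reaction Network in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Model Checking, Temporal Logic, Stochastic Reaction Networks, First-Passage Probabilities, State Explosion, Systems Biology

**Abstract**

Numerical Model Checking of a biochemical model pays for every state. Statistical Model Checking pays for every reaction, and needs more traces as the probability of the property approaches the threshold. We show that both costs can be avoided for a central class of properties. Fix a mass-action network, a time horizon, and one observable, such as the count of a species. Assume that the rate constants, and the concentrations given by the rate equation, are bounded. Then the probability of any time-bounded until property of the observable can be computed to $b$ bits, deterministically and from any starting state, in time polynomial in $b$ and in the *logarithm* of the population size. Hence a probability $p$ can be compared with a threshold $\theta\ne p$, without error, in time polylogarithmic in both the population and $1/|p-\theta|$. For a fixed formula that nests "eventually" and "always" over the observable, we sample the verdict exactly in expected polylogarithmic time. The results are asymptotic, and the exponents depend on the network.

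# 1 Introduction

Many questions about a stochastic biochemical model concern the history of a molecular count. Does a protein reach an activation level before a deadline? Does it stay above one level until it reaches another? Such questions are instances of the *Probabilistic Model Checking* (PMC) problem: decide whether the probability $p$ that a model satisfies a temporal formula $\phi$ is at least $\theta$.

Consider a network with $d$ species and on the order of $V$ molecules. Its description has $O(\log V)$ bits, but it has about $V^d$ states and performs about $V$ reactions per unit of time. Numerical methods [4] reach high precision at a cost that is a power of $V$. Statistical methods [11, 20] avoid storing the states. However, they simulate long traces, they may give the wrong answer, and in general they need on the order of $|p-\theta|^{-2}$ traces.

Jha, Clarke, Langmead, Legay, Platzer and Zuliani [11] sought a method that handles very large biological models, needs no indifference region around $\theta$, and slows down only gradually as $\theta$ approaches $p$. They proposed a sequential Bayesian test. Each of their five benchmark formulas compares a single variable with a threshold, in one case $1.4\times10^7$. We show that this feature, together with mass-action kinetics, allows an exponential improvement in both $V$ and $1/|p-\theta|$.

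The main obstacle is the threshold itself. A molecular count is spread over about $\sqrt V$ values, but whether it *ever* crosses a threshold can depend on a single reaction. To obtain many bits of $p$ one must resolve every scale from one molecule to $\sqrt V$ molecules. This must work whether the mean trajectory crosses the threshold, touches it, or stays on it.

For a fixed network, horizon and observable, with bounded rate constants and concentrations, we contribute:

- A deterministic algorithm that computes the probability of a non-nested formula, or of an acyclic monitor, in time polynomial in the input length and the number of bits requested. Thresholds on the observable are in binary. Every other species may be compared with thresholds in unary.
- An error-free decision procedure for these properties when $p\ne\theta$, whose cost is polynomial in $\log(1/|p-\theta|)$.
- An exact sampler for the verdicts of fixed formulas with nested $\mathbf F$ and $\mathbf G$, which can replace simulation in any statistical Model Checker.

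# 2 Background and Related Work

We fix a network with $d$ species. Reaction $r$ has a reactant vector $\rho_r\in\mathbb N^d$ and changes the state by $\nu_r\in\mathbb Z^d$, where $\rho_r+\nu_r\ge0$. We also fix a rational horizon $H>0$, an integer $K\ge1$, and a vector $f\in\mathbb Z^d$. The *observable* of a state $x$ is $f\cdot x$.

An *instance* consists of an integer volume $V$, rational rate constants $\kappa_r\in[0,K]$, and a starting state $x_0\in\mathbb N^d$, all in binary. In state $x$, reaction $r$ fires at rate
$$a_r(x)=\kappa_rV^{1-|\rho_r|}\prod_i x_i(x_i-1)\cdots(x_i-\rho_{ri}+1).$$
The *rate equation* is
$$\bar x'=\sum_r\nu_r\lambda_r,\qquad \lambda_r=\kappa_rV^{1-|\rho_r|}\prod_i\bar x_i^{\rho_{ri}},\qquad \bar x(0)=x_0 .$$

**Definition 1** *An instance is* admissible *if $\bar x_i(t)\le KV$ for all $i$ and all $t\le H$.*

No lower bounds are assumed. Species may be absent or rare, and rates may differ by powers of $V$. To exclude explosion, we disable any reaction that would take a count above $2KV$. The resulting Markov chain is denoted by $X$.

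## 2.1 Specifying Properties in Temporal Logic

We use Bounded Linear Temporal Logic (BLTL) with the semantics of [11]. A *predicate* is either $f\cdot x\sim v$ with $v$ in binary, or $x_i\sim v$ with $v$ in unary, where $v$ is an integer and ${\sim}\in\{\le,=,\ge\}$. Formulas are built from predicates by Boolean connectives and the operators $\mathbf U^t$, for rational $t\ge0$.

The *events* of a trace are its start and its reactions. Each event carries the state just entered. The formula $\phi_1\mathbf U^t\phi_2$ holds at an event at time $s$ if $\phi_2$ holds at an event at some time $s'\in[s,s+t]$, and $\phi_1$ holds at all events in $[s,s')$. As usual, $\mathbf F^t\phi=\mathrm{True}\,\mathbf U^t\phi$ and $\mathbf G^t\phi=\neg\mathbf F^t\neg\phi$.

We require nested time bounds to sum to at most $H$. The verdict at time $0$ then depends only on the events in $[0,H]$ [11, Appendix A]. A formula is *flat* if no until occurs inside another.

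## 2.2 Existing Probabilistic Model Checking Algorithms

Uniformization [4] and the exit-time finite state projection [13] have rigorous error bounds, but they enumerate the relevant states. Spectral and tensor-train solvers compress the master equation [8, 12], and moment methods bound reachability probabilities [3]. We know of no polylogarithmic worst-case guarantee for these methods on first-passage problems.

The closest work is Central Limit Model Checking [6], which projects a Gaussian approximation onto the linear forms appearing in the property. It converges as $V\to\infty$, but at a given $V$ its error cannot be reduced at will. The method of [14] is also approximate. Our algorithm attains any requested precision for the given $V$.

On the statistical side, batching gives exact simulation in time sublinear in the number of reactions [5, 17]. Its cost is still a power of $V$, and it skips the intermediate states that a temporal formula inspects.

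We use several established ideas. Centering at the rate equation is classical [9]. Soloveichik [18] observed that bounded consumption rates per molecule limit how often counts can change by a constant factor. We also use Davies' exponential weights [7], the geometric meshes of $hp$ approximation [2], and scaling and squaring [15]. The main new ingredient is the regularity theory of Appendix C, which is uniform in the rates and holds up to the thresholds.

# 3 Model Checking in Polylogarithmic Time

## 3.1 Monitors

**Definition 2** *A* monitor *has states $Q=\{1,\dots,|Q|\}$, an initial state, a set of accepting states, and rational deadlines $0=t_0<t_1<\cdots$, the last of which is $H$.*

- *At time $t_j$, its state $q$ is replaced by $\gamma_j(q,X(t_j))$.*
- *After each reaction in $(t_j,t_{j+1})$, its state $q$ is replaced by $\delta_j(q,X)$.*

*The maps depend on $X$ only through a list of predicates, and are given as tables. The monitor accepts if its final state is accepting. It is* acyclic *if $\delta_j(q,x)\ge q$ always. The maps $\gamma_j$ are unrestricted.*

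A flat until needs three states: pending, true and false. Products of acyclic monitors are acyclic under a suitable ordering. Thus a flat formula with a fixed number of untils has an acyclic monitor of polynomial size. So does a property such as "the observable oscillates between two given levels at least $k$ times", for $k$ in unary.

## 3.2 Algorithm

The algorithm tracks the observable $y$, the monitor and the rare species exactly. It represents the fluctuations of the abundant species by Fourier modes. This gives a walk in the single variable $y$, whose jump rates are small matrices. The walk still has about $V$ sites and makes about $V$ jumps.

Next, time is cut into pieces and reparametrized so that the drift of $y$ is exactly constant on each piece. Let $U(s,s')$ be the propagator on a piece. We prove two facts about it, both up to exponentially small errors:

1. $U(s,s+\tau)$ is a polynomial of low degree in $s$.
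2. Its entries are piecewise polynomial in the initial and final values of $y$, on an explicit mesh with few cells.

These facts let us double $\tau$ repeatedly while the representation stays small.

**Algorithm 1** Model Checking by doubling

**Require:** an admissible instance, an acyclic monitor, a number of bits $b$

```
solve the rate equation and build the walk          {Appendix B}
cut [0,H] into pieces of constant drift
u := indicator of acceptance
for each piece, from last to first, do
   compute U(s, s+τ) for a tiny τ, at Chebyshev nodes s
   repeat
      for each node s of the next level do
         interpolate U(s, s+τ) and U(s+τ, s+2τ)
         multiply them and project onto piecewise polynomials
      end for
      τ := 2τ
   until τ is the length of the piece
   u := projection of U·u onto piecewise polynomials
   apply to u any update scheduled at the start of the piece
end for
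return the value of u at the starting state
```

**Theorem 1** *Fix a network, $H$, $K$ and $f$. Given an admissible instance, an acyclic monitor and an integer $b$, Algorithm 1 computes the acceptance probability to within $2^{-b}$. It is deterministic, and its number of bit operations is polynomial in $b$ and the input length. (See Appendices A–D for a proof.)*

**Corollary 1** *In the same setting, let $\phi$ be a flat formula with a fixed number of untils, let $p$ be its probability, and let $\theta\ne p$ be rational. Whether $p\ge\theta$ can be decided deterministically in time polynomial in the input length and $\log(1/|p-\theta|)$. No bound on $|p-\theta|$ need be supplied.*

To see this, run Algorithm 1 with $b=1,2,4,\dots$ until its output differs from $\theta$ by more than $2^{-b}$. The output is then on the same side of $\theta$ as $p$. The loop stops at the latest when $2^{1-b}<|p-\theta|$.

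## 3.3 Verification of Nested Formulas

A formula such as $\mathbf G^{5}(f\cdot x\ge v\Rightarrow\mathbf F^{1}\mathbf G^{2}(f\cdot x\le v'))$ measures time from random events, so Definition 2 does not cover it. Theorem 1 can nevertheless be used to reveal just enough of a random trace to evaluate it.

**Theorem 2** *Fix a network, $H$, $K$, $f$, and a BLTL formula in which every until inside another until has the form $\mathbf F^t$. The thresholds in its predicates are part of the input. There is an algorithm, using fair coin flips, that takes an admissible instance and outputs $1$ with exactly the probability that the formula holds. Its expected running time is polynomial in the input length. (See Appendix E for a proof.)*

Since $\mathbf G$ is defined from $\mathbf F$, arbitrary nesting of both is allowed. The tests of [11, 20] can use these bits without any change to their statistical behavior. One may also draw the rate constants and the starting state from a prior on admissible instances before each call. Priors of this kind were proposed as future work in [11].

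# 4 Benchmark Properties

The five benchmark formulas of [11] are as follows.

| Model | Formula |
|---|---|
| Fibroblast growth factor | $\mathbf F^{20}(\mathit{FRS2\_GRB}>0)$ |
| Circadian rhythm | $\mathbf F^{0.25}(\mathit{ma}>5)$ |
| Cell cycle | $\mathbf F^{0.5}(\mathit{cyclin\_bound}>3)$ |
| G protein cycle | $\mathbf G^{2}(\mathit{GProtein}<6000)\wedge\mathbf F^{20}(\mathit{GProtein}>6000)$ |
| Lotka | $\mathbf F^{0.01}(x>1.4\times10^7)$ |

Each is flat and concerns one variable, so each has the form required by Corollary 1. We have not implemented the algorithm, and we claim no speedup at these particular model sizes. The degree of our polynomial bound is large and grows with the number of species.

# 5 Conclusions and Future Work

For a fixed mass-action network over a fixed horizon, with bounded rate constants and concentrations, until probabilities of one observable are computable in time polylogarithmic in the number of states and in the inverse error.

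Several questions remain open. We do not treat binary thresholds on two independent observables, or a general until nested inside another. For nested $\mathbf F$ and $\mathbf G$ we give a sampler but no deterministic algorithm. We do not decide ties $p=\theta$.

# References

[1] R. Alur, T. Feder, and T. A. Henzinger. The benefits of relaxing punctuality. *J. ACM*, 43, 1996.

[2] B. Guo and I. Babuška. The $h$-$p$ version of the finite element method. *Computational Mechanics*, 1, 1986.

[3] M. Backenköhler, L. Bortolussi, and V. Wolf. Bounding mean first passage times in population continuous-time Markov chains. arXiv:1910.12562.

[4] C. Baier, B. Haverkort, H. Hermanns, and J.-P. Katoen. Model-checking algorithms for continuous-time Markov chains. *IEEE Trans. Software Eng.*, 29, 2003.

[5] P. Berenbrink, D. Hammer, D. Kaaser, U. Meyer, M. Penschuck, and H. Tran. Simulating population protocols in sub-constant time per interaction. In *ESA*, 2020.

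[6] L. Bortolussi, L. Cardelli, M. Kwiatkowska, and L. Laurenti. Central limit model checking. arXiv:1804.08744.

[7] E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

[8] S. Engblom. Spectral approximation of solutions to the chemical master equation. *J. Comput. Appl. Math.*, 229, 2009.

[9] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[10] T. S. Han and M. Hoshi. Interval algorithm for random number generation. *IEEE Trans. Inform. Theory*, 43, 1997.

[11] S. K. Jha, E. M. Clarke, C. J. Langmead, A. Legay, A. Platzer, and P. Zuliani. Statistical model checking for complex stochastic models in systems biology. Technical Report CMU-CS-09-110, 2009.

[12] V. Kazeev, M. Khammash, M. Nip, and C. Schwab. Direct solution of the chemical master equation using quantized tensor trains. *PLoS Comput. Biol.*, 10, 2014.

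[13] J. Kuntz, P. Thomas, G.-B. Stan, and M. Barahona. The exit time finite state projection scheme. arXiv:1801.09507.

[14] D. Milios, G. Sanguinetti, and D. Schnoerr. Probabilistic model checking for continuous-time Markov chains via sequential Bayesian inference. In *QEST*, 2018.

[15] C. Moler and C. Van Loan. Nineteen dubious ways to compute the exponential of a matrix. *SIAM Review*, 20, 1978.

[16] V. Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Comput.*, 33, 2002.

[17] J. Petrack and D. Doty. Exactly simulating stochastic chemical reaction networks in sub-constant time per reaction. arXiv:2508.04079.

[18] D. Soloveichik. Robust stochastic chemical reaction networks and bounded tau-leaping. arXiv:0803.1030.

[19] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[20] H. L. S. Younes and R. G. Simmons. Statistical probabilistic model checking with a focus on time-bounded properties. *Information and Computation*, 204, 2006.

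# Appendices

Let $n$ be $b$ plus the input length. We may assume that $n$ exceeds any given constant. Then $V\le2^n$, while $|Q|$, the numbers of deadlines and predicates, and all unary thresholds are at most $n$.

The letter $C$ denotes a constant, and $B$ denotes a bound of the form $n^{O(1)}$. Both may increase from line to line. The constants and exponents depend only on the fixed data, so they can be built into the algorithm.

If $V<n^{20}$, the product of $X$ with the monitor has at most $B$ states and rates at most $B$, and uniformization proves Theorem 1. In Appendices A–D we therefore assume $V\ge n^{20}$.

# A Concentration around the Rate Equation

Put $w_i=1+\bar x_i$ and $\Lambda_r=1+\lambda_r$. Reaction $r$ *involves* species $i$ if $\rho_{ri}>0$ or $\nu_{ri}\ne0$.

**Lemma 1**

*(a) For $s\le t$ we have $w_i(s)\le Cw_i(t)$. If $r$ involves $i$, then $\int_0^t\Lambda_r\le Cw_i(t)$.*

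*(b) If $x\in\mathbb R^d$ satisfies $|x_i-\bar x_i(t)|\le Z\sqrt{w_i(t)}$ for all $i$, where $1\le Z\le\sqrt V$, then $|a_r(x)-\lambda_r(t)|\le CZ\sqrt{\Lambda_r(t)}$.*

*(c) On an interval where every $w_i$ varies by a bounded factor, so does every $\Lambda_r$.*

**Proof.** (a) If $i$ is a reactant of $r$, admissibility gives $\lambda_r\le C\bar x_i$. Only such reactions consume $i$. Hence
$$\bar x_i'\ge-C\bar x_i+\sum_{r:\,\nu_{ri}>0}\lambda_r .$$
Thus $e^{Ct}\bar x_i$ is nondecreasing, which gives the first claim and the second for reactants. Integrating the inequality gives the second claim for reactions that produce $i$.

(c) Let $\lambda_r^+=\kappa_rV\prod_i(w_i/V)^{\rho_{ri}}$. If every reactant has $\bar x_i\ge1$, then $\lambda_r^+\le C\lambda_r$. Otherwise $\lambda_r^+\le C$. So $\Lambda_r\le1+\lambda_r^+\le C\Lambda_r$, and (c) follows.

(b) The rate $a_r(x)$ is $\kappa_rV$ times a product of factors $(\bar x_i+O(Z\sqrt{w_i}))/V$. Expand this product, and use $w_i/V\le C\sqrt{w_i/V}$. A term containing $k\ge1$ error factors is at most
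$$C\kappa_rV(Z/\sqrt V)^k\prod_i(w_i/V)^{\rho_{ri}/2}\le CZ\sqrt{\lambda_r^+}.\qquad\square$$

**Lemma 2** *With probability at least $1-2^{-2n}$, the chain stays in the* tube *$|X_i(t)-\bar x_i(t)|\le n^3\sqrt{w_i(t)}$, for all $i$ and all $t\le H$.*

**Proof.** Write the number of firings of $r$ as a unit Poisson process $\Pi_r$ evaluated at the integrated rate of $r$ [9]. Chernoff bounds at integer points and a union bound show that, with the stated probability,
$$|\Pi_r(v)-v|\le Cn\sqrt{1+v}\qquad\text{for all }r\text{ and all }v\le CV.$$
Assume this event. Let $Z(t)=\max(1,\max_i|X_i(t)-\bar x_i(t)|/\sqrt{w_i(t)})$, and suppose that $Z$ first exceeds $n^3$ at $t_*\le H$.

Before $t_*$ the capacity disables no reaction. For $t\le t_*$, Lemma 1 bounds the integrated rate of a reaction that changes $i$ by $Cn^3w_i(t)$. Therefore
$$|X_i(t)-\bar x_i(t)|\le Cn^{5/2}\sqrt{w_i(t)}+C\sum_{r:\,\nu_{ri}\neq0}\int_0^tZ\sqrt{\Lambda_r}.$$
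Cauchy–Schwarz and Lemma 1(a) give $Z(t)^2\le Cn^5+C\int_0^tZ^2$. By Gronwall's inequality $Z(t_*)\le Cn^{5/2}<n^3$, a contradiction. $\square$

# B Reduction to a One-Dimensional Walk

## B.1 A Periodic Surrogate

The function $\bar x/V$ is a bounded solution of a polynomial differential equation with bounded coefficients. It is therefore analytic and bounded on a fixed complex neighborhood of $[0,H]$. Taylor's method and Chebyshev interpolation give, in polynomial time, a vector $\xi$ of rational polynomials of degree $O(n)$ with $|\xi-\bar x|+|\xi'-\bar x'|\le1$. Put $\alpha_r(t)=a_r(\xi(t))$. Then
$$\alpha_r=\lambda_r+O(1),\qquad \xi'=\sum_r\alpha_r\nu_r+O(1).\tag{1}$$

Cut $[0,H]$ at the deadlines. Also cut at rational points within $1/V$ of each time when a nonconstant $\xi_i+2$ equals a power of two. This gives at most $B$ *epochs*, on each of which every $w_i$ varies by a bounded factor.

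For each epoch choose integers $\sigma_i$ such that, throughout the epoch,
$$4n^3\sqrt{w_i}\le\sigma_i\le Cn^3\sqrt{w_i}.$$
By Lemma 1(a) we can take them nondecreasing from one epoch to the next. Consecutive values have bounded ratio.

Species $i$ is *large* in an epoch if $\sigma_i\ge n^7$, and *small* otherwise. A large species stays large. It has $w_i\ge n^8/C$ and $\sigma_i\le Cw_i/n$, so in the tube it exceeds every unary threshold. A small species has count at most $n^8$ in the tube.

Let $h(\omega)$ be the Taylor polynomial of $\arcsin$ of degree $10n$, evaluated at $\sin\omega$. The Taylor coefficients are nonnegative and sum to $\pi/2$. Hence $|h|\le\pi/2$ everywhere, and $|h(\omega)-\omega|\le2^{1-10n}$ for $|\omega|\le1/2$.

The *surrogate* process has state $(y,q,c,\omega)$. Here $y$ is the observable, $q$ is the monitor state, and $c$ lists the small counts. For each large species, the angle $\omega_i$ stands for $(X_i-\xi_i)/\sigma_i$. The process starts from the values corresponding to $x_0$ and evolves as follows.

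- Between reactions, $\omega_i'=-\xi_i'/\sigma_i$.
- Reaction $r$ fires at rate $\tilde a_r=a_r(x)$, where $x_i=c_i$ for small species and $x_i=\xi_i+\sigma_ih(\omega_i)$ for large ones. The latter values are at least $w_i/2$, so $\tilde a_r\ge0$.
- A firing adds $j_r=f\cdot\nu_r$ to $y$, adds $\nu_{ri}$ to $c_i$, and adds $\nu_{ri}/\sigma_i$ to $\omega_i$.
- The monitor reads $y$ and $c$, and regards large species as exceeding all unary thresholds.
- The process is killed, and rejects, if some $c_i$ leaves $[0,n^8]$ or if $y$ leaves the *window* $|y|\le2KV\|f\|_1$.
- At an epoch boundary, a newly large species receives the angle $(c_i-\xi_i)/\sigma_i^{\rm new}$. For each species that was already large, draw a centered Gaussian $g$ of variance $1/n$. Take $\tilde\omega\equiv\omega_i\pmod{2\pi}$ with $\tilde\omega+g\in(-\pi,\pi]$. The new angle is $\tilde\omega\sigma_i/\sigma_i^{\rm new}$.

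All these rules depend on the angles only modulo $2\pi$.

**Lemma 3** *The acceptance probabilities of $X$ and of the surrogate differ by at most $2^{-n-2}$.*

**Proof.** In the tube $|\omega_i|\le1/2$, so the rates of the two processes differ by at most $C2^{-9n}$. If also $|g|\le2$, then $\tilde\omega=\omega_i$. We can thus couple the processes until $X$ leaves the tube, a reaction fires in only one of them, or some $|g|$ exceeds $2$. These events have total probability at most $2^{-2n}+C2^{-9n}+Be^{-2n}$. $\square$

## B.2 Truncating the Fourier Modes

Expand functions of the surrogate state in the modes $e^{im\cdot\omega}$, and use the Hilbert norm
$$\|u\|^2=\sum_{y,q,c,m}4^{nq}\,e^{2|m|/n}\,|\hat u(y,q,c,m)|^2,\qquad |m|=\sum_i|m_i|.$$
Here $y$ ranges over $\mathbb Z$. Multiplication by a trigonometric polynomial of degree $O(n)$ has norm at most $B$ times its supremum, because it has at most $B$ terms and each changes the weights by a bounded factor.

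Consider an epoch of length $\eta$. Call $r$ *fast* if it involves no small species and $\alpha_r\ge n$ at the start of the epoch. Otherwise call it *slow*. Lemma 1, with $Z=n^8$, and (1) give
$$|\tilde a_r-\alpha_r|\le B\sqrt{\Lambda_r}\ \ \text{(all }r),\qquad \eta\Lambda_r\le B\ \ \text{(slow }r),\qquad \Lambda_r/C\le\alpha_r\le C\Lambda_r\ \ \text{(fast }r).\tag{2}$$

Let $\mathcal T_ru$ be the value of $u$ after a firing of $r$, taken to be zero if the firing kills. The backward generator is
$$\mathcal L=\sum_r\tilde a_r(\mathcal T_r-1)-i\,m\cdot(\xi'/\sigma),$$
where division is coordinatewise over the large species.

Let $(Su)(y)=u(y+1)$, and let $Z_r$ multiply mode $m$ by $e^{im\cdot(\nu_r/\sigma)}$. Both operators are unitary. For fast $r$,
$$\mathcal T_r=Z_rS^{j_r}(M+M').$$
Here $M$ multiplies by the indicator that $y$ is in the window and that reading $(y,c)$ leaves $q$ unchanged. The operator $M'$ accounts for readings that increase $q$. Acyclicity and the weights $4^{nq}$ give $\|M'\|\le2^{1-n}$. In the same way, $\|\mathcal T_r\|\le2$ for every $r$.

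Let $\pi_N$ be the orthogonal projection onto the modes $|m|\le N$. The *truncated system* starts at time $H$ from the acceptance indicator on the window. It solves $u'=-\pi_N\mathcal Lu$ backward through each epoch. At a boundary it applies $\pi_NR$, where $Ru$ is the expected value of $u$ after the boundary rule and any map $\gamma_j$.

**Lemma 4** *For a suitable $N=n^{O(1)}$, the value of the truncated system at the starting state is within $2^{-n-2}$ of the surrogate's acceptance probability.*

**Proof.** All bounds in this proof are independent of $N$. Every operator $T$ satisfies
$$2\operatorname{Re}\langle(T-1)u,u\rangle=-\|(T-1)u\|^2-\big(\|u\|^2-\|Tu\|^2\big).\tag{3}$$
For fast $r$ take the contraction $T=Z_rS^{j_r}M$. By (2),
$$\operatorname{Re}\langle\tilde a_r(T-1)u,u\rangle\le-\tfrac12\alpha_r\|(T-1)u\|^2+B\sqrt{\alpha_r}\,\|(T-1)u\|\,\|u\|\le B\|u\|^2.$$
The terms containing $M'$ have norm at most $B$, since the rates are $O(2^n)$. The slow terms have norm at most $B/\eta$, and the transport term is skew-adjoint. So an epoch multiplies the norm by at most $e^B$.

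We also have $\|R\|\le e^B$. Indeed, for one old angle, $R$ maps mode $m$ to a function whose coefficient at mode $m'$ is
$$\frac{\sin\pi v}{\pi v}\,e^{-v^2/2n},\qquad v=m\sigma_i/\sigma_i^{\rm new}-m'.$$
Since $|m'|\le|m|+|v|$ and $\sigma_i/\sigma_i^{\rm new}\ge1/C$, the weighted row and column sums are at most $B$. Evaluation at a newly assigned angle has norm at most $B$, by Cauchy–Schwarz. A map $\gamma_j$ has norm at most $|Q|2^{n|Q|}$.

Thus $\|u\|\le e^B$ at all times. The transport term preserves modes, so the residuals $(1-\pi_N)\mathcal Lu$ and $(1-\pi_N)Ru$ also have norm at most $e^B$. They contain only modes $|m|>N$, so Cauchy–Schwarz bounds their suprema by $e^{B-N/2n}$. Dynkin's formula for the surrogate bounds the total error by the time integral of the first residual plus the sum of the second. A large polynomial $N$ makes this at most $2^{-n-2}$. $\square$

From now on $N$ is fixed, and $B$ may depend on it. The truncated system acts on $\ell^2(\mathbb Z;\mathcal E)$, where $\mathcal E$ has an orthogonal basis indexed by $(q,c,m)$ and dimension at most $B$.

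Let $I$ be the set of integers within a large constant distance of a threshold on $y$ or of an end of the window. Then $|I|\le B$. Values in the window depend only on values in the window, so restriction to the window commutes with composition of propagators.

## B.3 Making the Drift Constant

Let $\varepsilon>0$ be a small constant, as required in Appendix C. Put $T_r=S^{j_r}M$.

**Definition 3** *A generator on the time interval $[0,1]$ is in* normal form *if it is analytic for complex $|s|\le10$ and can be written there as*
$$L(s)=\sum_r\big(\alpha_r(s)+E_r(s)\big)(T_r-1)+F(s),\tag{4}$$
*with a bounded number of terms and bounded jumps $j_r$, where:*

1. *The scalars $\alpha_r(s)$ are real for real $s$, and $|\alpha_r(s)-\mu_r|\le\varepsilon\mu_r$ for numbers $0<\mu_r\le e^B$.*
2. *The drift $\beta=\sum_rj_r\alpha_r(s)$ is constant.*
3. *Each $E_r(s)$ acts on $\mathcal E$ alone, $\|E_r(s)\|\le B\sqrt{\mu_r}$, and $\|F(s)\|\le B$.*
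4. *We have $F=\sum_{|j|\le C}F_j(y,s)S^j$. The matrices $F_j(y,s)$ and the diagonal zero-one matrix $M(y)$ are independent of $y$ on each component of $\mathbb Z\setminus I$.*
5. *Among the indices with $j_r\ne0$, the largest $\mu_r$ is at least $1$. We give it the index $0$ and write $\mu=\mu_0$.*

**Lemma 5** *In polynomial time, each epoch can be cut into at most $B$* pieces*, on each of which a change of time puts $\pi_N\mathcal L\pi_N$ in normal form.*

**Proof.** Rescale the epoch to $[0,1]$. This multiplies all rates and $\xi'$ by $\eta$, and we keep their names. Let $\mu_r=\alpha_r(0)$.

If a fast reaction $r$ changes species $i$, Lemma 1(a) gives $\mu_r\le C\sigma_i^2$. Hence $\psi_r=m\cdot(\nu_r/\sigma)$ satisfies $|\psi_r|\le B/\sqrt{\mu_r}$ on the retained modes. Suppressing $\pi_N$, formula (4) holds with the sum over fast reactions and
$$E_r=(\tilde a_r-\alpha_r)Z_r+\alpha_r(Z_r-1),$$
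$$\begin{aligned}F={}&\sum_{\rm fast}\big[(\tilde a_r-\alpha_r)(Z_r-1)+\alpha_r(Z_r-1-i\psi_r)+\tilde a_rZ_rS^{j_r}M'\big]\\&+\sum_{\rm slow}\tilde a_r(\mathcal T_r-1)+i\,m\cdot\Big(\sum_{\rm fast}\alpha_r\nu_r-\xi'\Big)\Big/\sigma .\end{aligned}$$
Since $Z_r=e^{i\psi_r}$, condition 3 on $[0,1]$ follows from (1) and (2). Condition 4 holds by the choice of $I$.

All coefficients are polynomials of degree $O(n)$ in time. By Markov's inequality for derivatives, such a polynomial changes by at most $C/n$ times its supremum on $[0,1]$ within complex distance $n^{-3}$ of any point of $[0,1]$.

Let $\beta(s)=\sum_{\rm fast}j_r\alpha_r(s)$. If $\beta\equiv0$, cut into pieces of length at most $n^{-4}$ and rescale them. Otherwise, approximate the complex roots of $\beta$ [16] and refine geometrically toward them. This gives at most $B$ pieces of two kinds.

A piece of the first kind is so short that the whole rescaled generator has norm at most $1$ on the disc. We put all of it into $F$.

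A piece of the second kind has length at most $n^{-4}$, and at most $n^{-2}$ times its distance to every root. Let $s_0$ be its left end. Factoring $\beta$ shows that $\beta(s)/\beta(s_0)=1+O(1/n)$ within $100$ piece lengths of $s_0$. Take as the new time
$$\int_{s_0}^s\beta\ \Big/\int_{\rm piece}\beta .$$
Its inverse is analytic on the disc of radius $10$, with derivative equal to the piece length times $1+O(1/n)$. In the new time the drift is constant. Conditions 1 and 3 hold with $\mu_r$ the new value of $\alpha_r(0)$.

Finally, on every piece add two terms with $j_r=\pm1$, $\alpha_r=1$ and $E_r=0$, and subtract them from $F$. This gives condition 5. $\square$

# C Regularity of the Propagator

## C.1 Estimates at Complex Times

Fix a generator in normal form. Expanding $e^{ijj_0k}$ as a power of $e^{ijk}$ and as a power of $e^{ij_0k}$ gives, for real $k$ and bounded integers $j$,
$$|j_0\sin jk-j\sin j_0k|\le C\big(|e^{ijk}-1|^2+|e^{ij_0k}-1|^2\big).\tag{5}$$
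The next lemma says that complex rates do no harm as long as the drift stays nearly real.

**Lemma 6** *If complex numbers $a_r$ satisfy $|a_r-\mu_r|\le3\varepsilon\mu_r$, then for all $u$,*
$$\operatorname{Re}\sum_ra_r\langle(T_r-1)u,u\rangle\le-\frac14\sum_r\mu_r\|(T_r-1)u\|^2+\frac C\mu\Big(\operatorname{Im}\sum_rj_ra_r\Big)^2\|u\|^2.$$

**Proof.** Let $v=(1-M)u$ and $\mathcal D_r=\|(T_r-1)u\|^2+\|v\|^2$. By (3), $\operatorname{Re}\langle(T_r-1)u,u\rangle=-\mathcal D_r/2$.

From $S^{j_r}u=T_ru+S^{j_r}v$ we get $\|(S^{j_r}-1)u\|^2\le2\mathcal D_r$. Also $\langle S^{j_r}v,u\rangle=\langle v,(S^{-j_r}-1)u\rangle+\|v\|^2$. Therefore
$$\operatorname{Im}\langle T_ru,u\rangle=\operatorname{Im}\langle S^{j_r}u,u\rangle+O(\mathcal D_r).$$
Plancherel's theorem and (5) now give
$$\operatorname{Im}\langle T_ru,u\rangle=\frac{j_r}{j_0}\operatorname{Im}\langle T_0u,u\rangle+O(\mathcal D_r+\mathcal D_0).$$
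If $j_r=0$, the left side is zero. If $j_r\neq0$, then $|\operatorname{Im}a_r|\le3\varepsilon\mu_r\le3\varepsilon\mu_0$. So the expression in the lemma is at most
$$-\big(\tfrac12-C\varepsilon\big)\sum_r\mu_r\mathcal D_r+\Big|\operatorname{Im}\sum_rj_ra_r\Big|\sqrt{\mathcal D_0}\,\|u\|.$$
For small $\varepsilon$, the arithmetic-geometric mean inequality completes the proof. $\square$

Define $U(s,s')$ by $\partial_sU=-L(s)U$ and $U(s',s')=1$. It is analytic in both times. Its entries $U(s,s')(y,y')$ are operators on $\mathcal E$.

Extending the coefficients from one component of $\mathbb Z\setminus I$ to all of $\mathbb Z$ gives a translation-invariant *free* generator, also in normal form. We write $G$ for its propagator.

In Fourier variables, $S$ is multiplication by $e^{ik}$. Let $\tilde k\in(-\pi/|j_0|,\pi/|j_0|]$ be congruent to $k$ modulo $2\pi/j_0$. For complex $z$, let $S_z$ be the Fourier multiplier $e^{i\tilde kz}$. It is entire in $z$, and $S_z=S^z$ when $z\in j_0\mathbb Z$.

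**Lemma 7** *Let $s,s'$ lie in the disc, with $s'-s=\tau+\zeta$, $0<\tau\le1$ and $|\zeta|\le\varepsilon\tau$.*

*(a) If $|\beta\zeta|\le3\sqrt{\mu\tau}$, then $\|U(s,s')\|\le e^B$.*

*(b) If $s$ is real and $\zeta=0$, then*
$$\|U(s,s')(y,y')\|\le e^B\exp\Big(-\frac{|y'-y-\beta\tau|}{1+\sqrt{\mu\tau}}\Big).$$
*The same bound holds for $G$.*

*(c) If $|z+\beta\zeta|\le\sqrt{\mu\tau}$, then $\|S_zG(s,s')\|\le e^B$.*

**Proof.** Parametrize the segment between $s$ and $s'$ by $[0,\tau]$. The generator becomes $(1+\zeta/\tau)L$, with scalar rates $a_r=(1+\zeta/\tau)\alpha_r$.

(a) Since the drift is constant, $\operatorname{Im}\sum j_ra_r=\beta\operatorname{Im}\zeta/\tau$. The terms $E_r(T_r-1)$ contribute at most $B\sqrt{\mu_r}\,\|(T_r-1)u\|\,\|u\|$. The negative term of Lemma 6 absorbs them at a cost of $B\|u\|^2$. The norm thus grows at rate at most $B+C/\tau$, for a time $\tau$.

(b) Conjugate by $e^{gy}$, where $g=\pm1/(1+\sqrt{\mu\tau})$. This replaces $T_r-1$ by
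$$e^{gj_r}(T_r-1)+(e^{gj_r}-1).$$
The rates are real, so by (3) the first summands contribute a growth rate of at most $B$. The second summands contribute at most $g\beta+C\mu g^2+B\sqrt\mu\,|g|$. The operator $F$ is banded and keeps norm at most $B$. Hence $e^{g(y'-y)}\|U(y,y')\|\le e^{g\beta\tau+B}$ for both signs of $g$.

(c) Fix $k$. The matrix $e^{-i\tilde k\beta(s'-s)}\hat G(k)$ is the propagator of a matrix equation. Apart from the terms in $E_r$ and $F$, its generator is diagonal, with entries
$$\sum_ra_r\big(\chi e^{ij_rk}-1-ij_r\tilde k\big),$$
where $\chi\in\{0,1\}$ is the corresponding entry of $M$. We claim that the real part of such an entry is at most $-\frac14\sum_r\mu_r|\chi e^{ij_rk}-1|^2$.

For $\chi=0$ this is immediate. For $\chi=1$, combine (5) with $\sin j_0k=j_0\tilde k+O(|e^{ij_0k}-1|^2)$ to get
$$|\sin j_rk-j_r\tilde k|\le C\big(|e^{ij_rk}-1|^2+|e^{ij_0k}-1|^2\big).$$
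The left side vanishes when $j_r=0$, and the claim follows as in Lemma 6.

Half of this dissipation absorbs the terms in $E_r$. The other half is at least $\mu\tilde k^2/C$. Therefore
$$\|e^{i\tilde kz}\hat G(k)\|\le\exp\big(B-\mu\tau\tilde k^2/C+|\tilde k|\,|z+\beta\zeta|\big)\le e^B.\qquad\square$$

## C.2 Analytic Extension in Space

We introduce an integer precision parameter $A\ge n$, to be chosen last. The bounds $B$ never depend on $A$. A quantity is *negligible* if it is at most $e^B2^{-A}$. Let $J$ be a fixed common multiple of all nonzero jumps.

**Lemma 8** *Let $0\le s<s'\le1$ and $\tau=s'-s$. Let the integers $y,y'$ have distances $D,D'$ from $I$, and put*
$$\Omega=\big\{(z,z')\in\mathbb C^2:\ |z|\le\lfloor D/A^2\rfloor,\ |z'|\le\lfloor D'/A^2\rfloor,\ |z-z'|\le\sqrt{\mu\tau}\big\}.$$
*There is an analytic function $\Phi_{y,y'}$ on $\Omega$, bounded by $e^B$, that differs negligibly from $U(s,s')(y+z,y'+z')$ at all points of $\Omega\cap(J\mathbb Z)^2$.*

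**Proof.** Put $W(t)=|\beta|t+\sqrt{\mu t}$. We first record a locality property. Consider a real time interval of length $t$, and a site at distance at least $2A(1+W(t))$ from $I$. Then the row of $U$ at that site differs negligibly from the row of $G$, the free propagator of its component. Indeed, by Duhamel's formula,
$$U(s_1,s_2)-G(s_1,s_2)=\int_{s_1}^{s_2}G(s_1,v)\,(L-L^{\rm free})(v)\,U(v,s_2)\,dv .$$
The rows of $L-L^{\rm free}$ vanish within distance $A(1+W(t))$ of the site. Beyond that distance the row of $G$ is negligible, by Lemma 7(b). The other factors have norm at most $e^B$. Exchanging the roles of $U$ and $G$ gives the same property for columns.

*Case 1: $\max(D,D')\ge4A(1+W(\tau))$.* Take $\Phi=(S_{z-z'}G(s,s'))(y,y')$, using the component of the farther site. Locality and Lemma 7(c) give the result.

*Case 2: both distances are smaller.* If $D<A^2$, then $z=0$, and we set $\tau_0=\zeta=0$. Otherwise $D<8AW(\tau)$, and we define $\tau_0$ by $W(\tau_0)=D/(32A)$. Then $\tau_0\le\tau/4$. Set
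$$\zeta=\begin{cases}-z/\beta&\text{if }|\beta|\tau_0\ge\sqrt{\mu\tau_0},\\0&\text{otherwise.}\end{cases}$$
Thus, when drift dominates, we trade the shift in space for a shift in time. Since $|z|\le32W(\tau_0)/A$, both alternatives give
$$|\zeta|\le64\tau_0/A,\qquad|z+\beta\zeta|\le\sqrt{\mu\tau_0}.$$
Define $\tau_1$ and $\zeta'$ from $D'$ and $z'$ in the same way. Put $t=s+\tau_0+\zeta$ and $t'=s'-\tau_1+\zeta'$, and let
$$\Phi(z,z')=\big(S_z\,G(s,t)\;U(t,t')\;G'(t',s')\,S_{-z'}\big)(y,y').$$
Here $G$ and $G'$ belong to the components of $y$ and $y'$, and a factor of duration zero is the identity.

This function is analytic. Lemma 7(c) bounds its outer factors. The middle factor has duration $(\tau-\tau_0-\tau_1)+(\zeta'-\zeta)$. The first summand is at least $\tau/2$, the second has modulus at most $32\tau/A$, and
$$|\beta(\zeta'-\zeta)|\le|z-z'|+|z+\beta\zeta|+|z'+\beta\zeta'|\le3\sqrt{\mu\tau}.$$
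So Lemma 7(a) bounds the middle factor as well.

At points of $(J\mathbb Z)^2$ the times $t,t'$ are real, and $U(s,s')=U(s,t)U(t,t')U(t',s')$. If $\tau_0>0$, then $t-s\le2\tau_0$, and $y+z$ has distance at least $D/2\ge2A(1+W(2\tau_0))$ from $I$. Locality lets us replace the row of the first factor by that of $G$. The last factor is treated in the same way. $\square$

## C.3 Regularity across Pieces

We must also prevent the mesh from growing when the pieces are composed. Let $n_*\le B$ be the total number of pieces. Going backward in time, we attach a set $\Sigma\subset\mathbb R$ to the solution $u$ of the truncated system. Initially $\Sigma=I$. A piece with drift $\beta$ replaces $\Sigma$ by $I\cup(\Sigma-\beta)$. Thus $|\Sigma|\le B$ always.

**Lemma 9** *At each end of a piece, and for every $y$ in the window, there is an analytic function on the disc $|z|\le\operatorname{dist}(y,\Sigma)/(8n_*A^2)$, bounded by $e^B$, that differs negligibly from $u(y+z)$ for $z\in J\mathbb Z$.*

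**Proof.** We show by induction that after $k$ pieces the statement holds with radius $\varrho_k\operatorname{dist}(y,\Sigma)$, where
$$\varrho_k=\frac{(1-1/(2n_*))^k}{4n_*A^2}\ge\frac1{8n_*A^2}.$$
The terminal function is constant on the components of $\mathbb Z\setminus I$. The boundary operators act separately at each $y$, by matrices that are constant on those components. They therefore preserve the statement.

Consider a piece, so that $u_{\rm new}=U(0,1)u$. Let $\Delta=\operatorname{dist}(y,\Sigma_{\rm new})$. If $\varrho_k\Delta<1$, a constant function suffices. Assume $\varrho_k\Delta\ge1$ and $|z|\le\varrho_k\Delta$.

If $\Delta<4n_*A\sqrt\mu$, then $(z,0)\in\Omega$ for every $y'$. Use $\sum_{y'}\Phi_{y,y'}(z,0)\,u(y')$, summed over the window.

Otherwise, let $\mathcal B$ be the set of $y'$ in the window with $|y'-y-\beta|\le2A\sqrt\mu$. Each $y'\in\mathcal B$ has distance at least $(1-1/(2n_*))\Delta$ from $\Sigma$, which contains $I$. Hence $(z,z)\in\Omega$, and the extension $u_{y'}(z)$ given by the induction hypothesis is defined. Use
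$$\sum_{y'\in\mathcal B}\Phi_{y,y'}(z,z)\,u_{y'}(z).$$
This approximates $\sum_{y'}U(0,1)(y+z,y'+z)\,u(y'+z)$, because the omitted terms are negligible by Lemma 7(b).

Each step multiplies the bound and the error by at most $e^{B}$ and adds a negligible error, with the same $B$ at every step. Over polynomially many steps, the bounds keep the stated form. $\square$

# D Error Analysis and Running Time

**Proof of Theorem 1.** We restrict all matrices and vectors to the window. Their dimensions and the weights in our norm are at most $e^B$. Passing to unweighted Euclidean or Frobenius norms therefore costs only factors $e^B$.

*The approximation spaces.* Fix a piece and a duration $\tau=2^{-l}$.

- Partition the window into intervals, each of diameter at most $1/(4A^2)$ times its distance from $I$. Single points are allowed. A geometric partition uses at most $BA^2$ intervals.
- Partition the integers within $A(1+\sqrt{\mu\tau})$ of $\beta\tau$ into $O(A)$ intervals of diameter at most $\sqrt{\mu\tau}/2$.

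A *cell* is a set of pairs $(y,y')$ specified by intervals of the first partition for $y$ and $y'$, an interval of the second for $y'-y$, and the residues of $y$ and $y'$ modulo $J$. Let $\mathcal V_l$ be the space of matrices that are polynomials of degree at most $A$ in $(y,y')$ on each cell, and zero elsewhere. Its dimension is polynomial in $n$ and $A$.

For every $s\in[0,1-\tau]$, the matrix $U(s,s+\tau)$ is at negligible distance from $\mathcal V_l$. Outside the cells this is Lemma 7(b). Within a cell, all offsets from a chosen point lie in $\frac12\Omega$. Cauchy's estimate for $v\mapsto\Phi(vz,vz')$ on $|v|\le2$ shows that the Taylor polynomial of degree $A$ has negligible error there.

In the same way, Lemma 9 places each vector $u$ at negligible distance from an explicit space of polynomial dimension. This space uses intervals of diameter at most $1/(16n_*A^2)$ times their distance from $\Sigma$, and residues modulo $J$.

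*Products and projections.* We need the orthogonal projection onto one of these spaces of a product of two piecewise polynomial matrices, or of a matrix and a vector. The required inner products and Gram matrices are sums of polynomials in at most three integer variables. The range of summation is given by residues and by bounds on the variables and their differences.

Substituting $y=J\tilde y+\text{residue}$ removes the residues. To eliminate a variable, split into a bounded number of cases according to which upper and lower bounds are active, and apply Faulhaber's formula. The case conditions have the same form as before. All sums, and hence all projections, are thus computed exactly in polynomial time.

After each projection we round the coefficients with negligible effect. They have polynomial bit length, because the Gram matrices are integer matrices of polynomial bit size and the functions are bounded by $e^B$.

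*Doubling.* Choose $l_0\le B$ with $2^{-l_0}\|L\|\le1$. For each $1\le l\le l_0$ take $A$ Chebyshev nodes in $[0,1-2^{-l}]$, rounded to rationals with polynomially many bits. For $l=0$ take the single node $0$.

By Lemma 7(a), the function $s\mapsto U(s,s+2^{-l})$ is analytic and bounded by $e^B$ on $|s|\le9$. Interpolation at the nodes therefore has negligible error, and it amplifies errors in the data by at most $A$ [19].

At level $l_0$, the first $A$ terms of the Dyson series give negligible error. We compute them in the original time variable, in which the coefficients are polynomials, and find the endpoints by bisection. The result has bandwidth $O(A)$, and its diagonals are piecewise constant away from the $O(A)$-neighborhood of $I$. So it can be computed and projected in polynomial time. The only irrational numbers, here and in the boundary operators, are values of elementary functions.

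To pass from level $l$ to level $l-1$, we interpolate the two factors in
$$U(s,s+2\tau)=U(s,s+\tau)\,U(s+\tau,s+2\tau),$$
multiply them, and project onto $\mathcal V_{l-1}$. Let $\mathrm{err}_l$ be the largest error at a node of level $l$. The exact factors are bounded by $e^B$, and projection is a contraction. As long as the interpolated errors are at most $1$,
$$\mathrm{err}_{l-1}\le Ae^B\big(\mathrm{err}_l+2^{-A}\big).$$

*Conclusion.* We apply the computed propagators and the boundary operators to the terminal vector, projecting after each step. There are at most $B$ steps, and each amplifies earlier errors by at most $e^B$. Finally we sum the Fourier modes at the starting state. The total numerical error is at most
$$(Ae^B)^B\,2^{-A}.$$
Since $B$ is independent of $A$, a sufficiently large $A=n^{O(1)}$ makes this at most $2^{-n-2}$. It also keeps all intermediate errors below $1$. With Lemmas 3 and 4, the error in the answer is below $2^{-n}\le2^{-b}$, and the running time is polynomial in $n$. $\square$

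# E Exact Sampling for Nested Formulas

**Proof of Theorem 2.** The *label* of an event is the truth assignment it gives to the predicates. The formula is fixed, so the number of labels is bounded. The *summary* of an interval $(s,s']$ consists of the set of labels of its reactions and the number of those reactions, capped at two.

*Revealing summaries.* Given a rational partition of $(0,H]$ and a proposed summary for each part, an acyclic monitor with a bounded number of states can check them all. It accumulates the current summary. At each deadline it either resets or enters a permanent failure state. By Theorem 1 we can compute the probability of any such list of summaries to any precision.

A *split* divides one part in two and reveals both summaries. We carry out an adaptive sequence of splits by the interval algorithm [10]. Each possible transcript is assigned a subinterval of $[0,1]$ whose length is its probability, and the extensions of a transcript partition its subinterval. One uniform random number selects the transcript. We generate its bits, and compute the endpoints, until each comparison is decided. The transcript has exactly the law it would have on a true trace.

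*Key events.* Let $g>0$ be a rational of which $H$ and all time bounds are multiples. Call the intervals $(ig,(i+1)g]$ *blocks*. We evaluate all subformulas on the trace restricted to $[0,H]$, and replace $\mathbf F^0\psi$ by $\psi$.

For a subformula $\mathbf F^t\psi$ with $t>0$, its *key events* are the first and the last reaction satisfying $\psi$ in each block. Since $t\ge g$, the interval $[s,s+t]$ meets each block in a prefix or a suffix. Hence a reaction at time $s$ satisfies $\mathbf F^t\psi$ exactly when some key time $v$ satisfies $v-t\le s\le v$. At the initial event one also checks $\psi$ itself, as the starting state is known.

*Locating the key events.* At resolution $l$, divide $(0,H]$ into *slots* of length $g2^{-l}$. Process the subformulas from the inside out.

Suppose that the key events for the temporal operators inside $\psi$ have been located in their slots. For each such key time $v$, with time bound $t$, reveal the summaries of the slots containing $v$ and $v-t$. Ignore the latter if $v\le t$. Abandon this resolution unless the slot of $v$ contains exactly one reaction and the slot of $v-t$ contains none.

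If the resolution is not abandoned, the truth of $\psi$ at a reaction is determined by its slot and its label. More precisely, the slots form a bounded number of runs, on each of which $\psi$ is a known function of the label. Bisection then finds, with $O(l)$ splits, the first and last slot of each block that contain a reaction satisfying $\psi$.

An outermost $\psi_1\mathbf U^t\psi_2$ holds exactly when the first event satisfying $\psi_2$ occurs by time $t$, and no later than the first event violating $\psi_1$. We locate these two events in the same way, and abandon if either slot contains two reactions.

If a resolution is abandoned, we keep the transcript and increase $l$ by one. Otherwise the transcript determines the verdict, which we output.

*Running time.* Abandoning resolution $l$ requires two distinct reactions whose slots agree modulo $g$. The reaction times can be embedded in a Poisson process of rate $CV$, so this has probability at most $CV^22^{-l}$.

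Resolutions $1,\dots,l$ use $O(l^2)$ splits and have $2^{O(l^2)}$ possible transcripts. Except with probability $2^{-l}$, the uniform number is farther than $2^{-Cl^2}$ from all of their endpoints. In that case Theorem 1 performs all these splits in time polynomial in $l$ and the input length.

So, for every $l$, the running time exceeds a fixed polynomial in $l$ and the input length with probability at most $CV^22^{-l}$. The algorithm therefore terminates with probability one, and its expected running time is polynomial in the input length. $\square$
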